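# Covariance Tapering When the Model Holds Only Within the Taper Range

Claude

*Autonomous unpublished manuscript*

The two-taper likelihood of Kaufman, Schervish, and Nychka uses the covariance model only at distances below the taper range $\gamma$. This article asks what can be learned if the model is assumed only there. We consider mean-0 Gaussian fields on a compact set $D$ in dimension $d\le3$ whose covariance is Matérn, with known smoothness, at distances below $\gamma$ and is otherwise arbitrary. With a sufficiently smooth taper and a range estimate confined to a compact interval, the two-taper estimator of the microergodic parameter is root-$n$ consistent uniformly over this class, for any sampling locations. For asymptotically uniform locations it is minimax, including the constant, as $n\to\infty$ and then $\gamma\to0$. In this limit the risk of the fully specified model is multiplied by $\kappa_d|D|/\gamma^d$, where $\kappa_d$ lies between the density of the best lattice packing and the Cohn–Elkies bound for sphere packing. In the plane, the constant is that of the hexagonal packing. Stationarity does not reduce this cost on regular grids in one or two dimensions, but isotropy in one additional dimension removes it. We also show that tapering the kriging weights a second time gives a predictor whose mean squared error never exceeds the tapered kriging variance. With the best taper, this predictor is exactly minimax over all completions of the covariance matrix.

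KEY WORDS: Fixed-domain asymptotics; Matrix completion; Minimax risk; Sphere packing; Two-taper likelihood.

## 1. INTRODUCTION

This article concerns inference for a Gaussian random field whose covariance function is specified at short distances only. The question is suggested by the two-taper likelihood of Kaufman, Schervish, and Nychka (2008). That approximation was designed to save computation, but it has a further property. It involves neither model covariances nor products of observations for pairs separated by the taper range or more. Its estimating equations are therefore unbiased for every field that agrees with the model within that range. One might hope to drop the model at long distances, where it is hardest to check. We determine what this costs, and whether another method could do better.

Let $Z$ be a mean-0 Gaussian field on $\mathbb R^d$, $d\le3$. It is observed at distinct sites $s_1,\dots,s_n$ in a compact set $D$ of volume $|D|>0$, and the sites may change with $n$. We write the Matérn covariance with known smoothness $\nu$, variance $\sigma^2$, and range $\rho$ as $cM_\rho$, where $c=\sigma^2/\rho^{2\nu}$ and

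$$M_\rho(x)=\int e^{i\omega'x}f_\rho(\omega)\,d\omega,\qquad f_\rho(\omega)=C_{\nu,d}\,(\rho^{-2}+\|\omega\|^2)^{-\nu-d/2}.$$

On a fixed domain, the microergodic parameter $c$ can be estimated consistently, whereas $\sigma^2$ and $\rho$ cannot (Zhang 2004).

Du, Zhang, and Mandrekar (2009) and Wang and Loh (2011) gave conditions under which the one-taper estimator of $c$ has asymptotic variance $2c^2/n$, as the maximum likelihood estimator (MLE) does. Kaufman and Shaby (2013) allowed the range to be estimated. Shaby and Ruppert (2012) studied two tapers on an increasing domain, and Stein (2013) compared tapering with independent blocks. These analyses take the model to hold at all distances. Estimators based on increments require less, but their theory assumes smoothness away from the origin (Istas and Lang 1997; Anderes 2010). Recent likelihood theory specifies the tail of the spectral density (Simas and Wallin 2026), which also constrains the covariance at every lag.

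A covariance given near the origin can have many extensions (Krein 1940), and singularities at nonzero lags can matter on a fixed domain (Stein 1999). We know of no earlier minimax theory over all extensions. We obtain one by reducing the problem to a packing problem. In the plane, with uniformly spread sites and a short taper range, the entire data set turns out to be worth about $.28m$ observations, where $m$ is the number of nonzero entries in a typical row of the tapered matrix.

## 2. TAPERING UNDER A LOCAL MODEL

Let $K_{taper}$ be an isotropic correlation function that vanishes at distances of $\gamma$ or more. Until Section 4, we assume that its spectral density is at most $C(1+\|\omega\|^2)^{-\nu-d/2-\epsilon}$ for some $\epsilon>\max\{d/4,1-\nu\}$. This is the condition in theorem 1 of Kaufman et al. (2008), and Wendland functions of high enough degree satisfy it.

Let $T$ and $\Gamma_\rho$ be the matrices of $K_{taper}$ and $M_\rho$ at the sites, and let $\mathbf Z$ be the data vector. With $\circ$ denoting the Schur product, the two-taper log-likelihood is

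$$l_{2tapers}(c,\rho)=-\frac12\log|c\,\Gamma_\rho\circ T|-\frac1{2c}\mathbf Z'P_\rho\mathbf Z,\qquad P_\rho=(\Gamma_\rho\circ T)^{-1}\circ T. \tag{1}$$

For given $\rho$, it is maximized by $\hat c_n(\rho)=\mathbf Z'P_\rho\mathbf Z/n$. We study $\hat c_n=\hat c_n(\hat\rho)$, where $\hat\rho$ is any statistic with values in a fixed interval $[\rho_1,\rho_2]\subset(0,\infty)$. This covers both a fixed range and joint maximization of (1) with $\rho$ in that interval.

Fix the true range $\rho_0>0$, and write $M$, $f$, and $\Gamma$ for $M_{\rho_0}$, $f_{\rho_0}$, and $\Gamma_{\rho_0}$. The *local model* $\mathcal L(c)$ consists of all covariance functions $K$ on $\mathbb R^d$, stationary or not, such that

$$K(s,t)=cM(s-t)\quad\text{whenever }\|s-t\|<\gamma .$$

The matrix $P_\rho$ vanishes on all other pairs, so

$$E_K\,\mathbf Z'P_\rho\mathbf Z=c\operatorname{tr}(P_\rho\Gamma)\quad\text{for every }K\in\mathcal L(c). \tag{2}$$

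In particular, $\hat c_n(\rho_0)$ is exactly unbiased throughout the local model.

We fix an open interval $I\subset(0,\infty)$ and judge an estimator $\tilde c$ by

$$\mathcal R_n(\tilde c)=\sup_{c\in I}\ \sup_{K\in\mathcal L(c)}E_K(\tilde c/c-1)^2 .$$

Competitors of $\hat c_n$ may use $\rho_0$ and any amount of computation. For comparison, if the Matérn model holds at all distances and $\rho_0$ is known, then the MLE has risk $2/n$.

## 3. ASYMPTOTIC RESULTS

We let $n\to\infty$ with $D$ and the taper fixed. The sites are *asymptotically uniform* if their empirical distribution converges weakly to the uniform distribution on $D$.

### 3.1 A Packing Constant

A *configuration* in a bounded set $\Omega\subset\mathbb R^d$ consists of points $x_1,\dots,x_k\in\Omega$, possibly repeated, and a $k\times k$ correlation matrix $R$ such that

$$R_{ij}=0\quad\text{whenever }i\ne j\text{ and }\|x_i-x_j\|<1 .$$

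With $\|\cdot\|_F$ the Frobenius norm and the supremum taken over configurations in $\Omega$, define

$$q(\Omega)=\sup\frac{\|R\|_F^2}{k},\qquad \kappa_d=\inf_{L>0}\frac{q([0,L]^d)}{L^d}.$$

The mean square of a $N(0,R)$ vector has variance $2\|R\|_F^2/k^2$. Thus $q(\Omega)$ is the largest factor by which this variance can be inflated for noise that is white within unit distance.

Let $p_1=1$, $p_2=2/\sqrt3$, and $p_3=\sqrt2$. These are the numbers of points per unit volume in the integer, hexagonal, and face-centered cubic lattices with minimal distance 1.

**Proposition 1.** (a) $q(\Omega)$ is finite, and $\limsup_{r\to0}r^dq(D/r)\le\kappa_d|D|$.

(b) $\kappa_d\ge p_d$.

(c) Let $g$ be a continuous function such that $g$ and its Fourier transform are $O(\|x\|^{-d-\epsilon})$ for some $\epsilon>0$. Suppose that the transform is nonnegative, that $\int g=1$, and that $g(x)\le0$ for $\|x\|\ge1$. Then $\kappa_d\le g(0)$.

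All proofs are in Appendix B.

The functions in (c) are those of the linear programming bound of Cohn and Elkies (2003), whose argument we apply to $R\circ R$. Coutinho, Spier, and Zhang (2024) used the Schur square similarly for finite graphs, and Cohn and Salmon (2021) studied limits like (a) for general packing bounds.

The triangular function gives $\kappa_1=1$. The functions computed by Cohn and Elkies give $\kappa_2<1.155$ and $\kappa_3<1.49$. A recent preprint (OpenAI 2026) constructs a Schwartz function on the plane that satisfies the conditions of (c) with $g(0)=p_2$. Hence

$$\kappa_1=1,\qquad \kappa_2=2/\sqrt3=1.1547\ldots,\qquad \sqrt2\le\kappa_3<1.49 .$$

Only the exact value of $\kappa_2$ depends on that preprint.

### 3.2 Minimax Risk

**Theorem 1.** For any sequence of sites in $D$ and any $0<r<\gamma$,

$$\limsup_{n\to\infty}n\mathcal R_n(\hat c_n)\le2q(D/r).$$

**Theorem 2.** If the sites are asymptotically uniform, then for every $\gamma>0$,

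$$\liminf_{n\to\infty}\ n\inf_{\tilde c}\mathcal R_n(\tilde c)\ge\frac{2\kappa_d|D|}{\gamma^d},$$

where the infimum is over all estimators.

Taking $r=(1-\gamma)\gamma$ in Theorem 1 and applying Proposition 1(a) gives the main result.

**Corollary 1.** Suppose that the sites are asymptotically uniform. Then, as $\gamma\to0$, both

$$\gamma^d\limsup_n n\mathcal R_n(\hat c_n)\qquad\text{and}\qquad\gamma^d\liminf_n n\inf_{\tilde c}\mathcal R_n(\tilde c)$$

converge to $2\kappa_d|D|$.

The two-taper estimator is therefore minimax in this limit, even in dimension 3, where we do not know the constant exactly. It gives up nothing when the Matérn model holds everywhere, because its risk is then $\{2+o(1)\}/n$ (Lemma B.3).

### 3.3 Stationary and Isotropic Fields

The fields used to prove Theorem 2 are nonstationary. The next result shows which symmetry assumptions reduce the risk.

**Theorem 3.** Restrict the supremum defining $\mathcal R_n$ as indicated.

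(a) *Stationary $K$.* If the sites are $D\cap h_n\mathbb Z^d$, with $nh_n^d\to|D|$, then $\liminf_n n\inf_{\tilde c}\mathcal R_n(\tilde c)\ge2p_d|D|/\gamma^d$.

(b) *Stationary and isotropic $K$.* For any sites and any $\gamma\le1$, we have $\limsup_n n\mathcal R_n(\hat c_n)\le C/\gamma$, where $C$ depends only on $D$, $\nu$, and $\rho_0$.

(c) *Stationary and isotropic $K$ whose radial profile is also a covariance on $\mathbb R^{d+1}$.* For any sites and any $\gamma$, we have $\limsup_n n\mathcal R_n(\hat c_n)\le2$.

By (a), stationarity leaves the constant in Corollary 1 unchanged on grids when $d\le2$. By (c), the usual variance $2c^2/n$ is asymptotically safe for planar data under any isotropic departure beyond $\gamma$ that is valid in three dimensions. Behind (c) is the observation of Schoenberg (1938) that validity in a higher dimension forces smoothness away from the origin.

### 3.4 Example

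Take $d=2$ with asymptotically uniform sites. An interior row of $T$ has about $m=\pi\gamma^2n/|D|$ nonzero entries. Writing the risk in Corollary 1 as $2/n_{\rm eff}$ gives

$$n_{\rm eff}=\frac{\sqrt3}{2\pi}\,m\approx.276\,m .$$

On a grid, the unfavorable fields are easy to describe. They look Matérn through every window of diameter less than $\gamma$, but their fine-scale detail repeats along a hexagonal lattice with spacing just above $\gamma$. Periodic fields with a prescribed local covariance are familiar from exact simulation (Gneiting et al. 2006).

A cautious analyst could instead keep one disk of diameter $\gamma$, where the model is known to hold, and compute the MLE from its roughly $m/4$ observations. The minimax efficiency of this procedure is $\pi/(2\sqrt3)\approx.907$, the fraction of the plane covered by the densest packing of disks. The corresponding efficiency is 1 on the line and lies between .74 and .79 in three dimensions.

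## 4. PREDICTION USING TWO TAPERS

The results of this section hold in finite samples and for any model. Add a prediction site $s_0$, and let $\Gamma$ now be any positive definite model covariance matrix for $Z_0,\dots,Z_n$, where $Z_j=Z(s_j)$. Call a pair of sites *near* if their distance is less than $\gamma$, and *far* otherwise. Let $\mathcal T$ be the set of correlation matrices that vanish on far pairs. Let $\mathcal C$ be the set of positive semidefinite matrices that agree with $\Gamma$ on near pairs, including the diagonal.

For $T\in\mathcal T$, let $\lambda_1,\dots,\lambda_n$ and $v(T)$ be the kriging weights and kriging variance computed from $\Gamma\circ T$. Furrer, Genton, and Nychka (2006) predict $Z_0$ by $\sum_j\lambda_jZ_j$. Maximizing the two-taper likelihood over the missing value gives a different predictor,

$$\hat Z_T=\sum_{j=1}^nT_{0j}\lambda_jZ_j ,$$

in which the weights are tapered a second time.

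**Theorem 4.** (a) For every $T\in\mathcal T$ and every $\Sigma\in\mathcal C$, we have $E_\Sigma(\hat Z_T-Z_0)^2\le v(T)$.

(b) With the infimum taken over all measurable predictors,

$$\inf_{\tilde Z}\ \sup_{\Sigma\in\mathcal C}E_\Sigma(\tilde Z-Z_0)^2=\min_{T\in\mathcal T}v(T).$$

If $T$ attains the minimum, then $\hat Z_T$ is minimax.

The proof of (b) uses the duality between Schur products and positive completions due to Paulsen, Power, and Smith (1989). Covariance intersection (Julier and Uhlmann 1997) gives guarantees of the same kind as (a) in data fusion. Part (b) concerns matrices, which need not extend to fields in the local model, and the best taper may depend on $s_0$.

The second taper cannot be omitted in (a). Take three equally spaced sites on a line, starting at $s_0$, with only adjacent pairs near. Let the variances be 1, the adjacent correlations $1/2$, and the adjacent taper values $2/3$. Then $\lambda=(3/8,-1/8)$ and $v(T)=7/8$. Under the completion with $Z_2=Z_0$, the usual tapered predictor has mean squared error $63/64$, whereas $\hat Z_T$ has $13/16$.

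In the setting of Section 2, suppose that the sites form a dense sequence in $D$ that omits $s_0\in D$. By equivalence of measures, the ratio of $v(T)$ to the untapered kriging variance tends to 1 (Stein 1999, sec. 4.3). With the local parameters known, dropping the model beyond $\gamma$ thus costs nothing asymptotically for prediction.

## 5. DISCUSSION

The second taper was introduced to remove bias from a computational shortcut. We have shown that it also solves two minimax problems in which the covariance is specified only within the taper range. We do not claim that the two-taper estimator is the only minimax estimator. Its distinctive feature is the exact identity (2).

The results also qualify the view that only the behavior of the covariance near the origin matters on a fixed domain. That behavior suffices for root-$n$ consistency, but it does not determine the standard error. Without further assumptions, a standard error computed from the model can be too small by a factor of order $\gamma^{-d/2}$.

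Several questions remain open. We have not determined $\kappa_3$, the minimax constant for nonuniform sites, or whether the order $1/\gamma$ in Theorem 3(b) is sharp when $d\ge2$. Our limits take $n\to\infty$ before $\gamma\to0$, so they do not cover a bounded number of neighbors. We have also assumed known smoothness and no measurement error.

## APPENDIX A: STANDARD FACTS

We write $A\preceq B$ if $B-A$ is positive semidefinite. For a rapidly decreasing function $\psi$, define $\check\psi$ by $\psi(x)=\int e^{i\omega'x}\check\psi(\omega)\,d\omega$. Constants $C$ may change from line to line, but never depend on $n$, the sites, or $K$.

*Schur products* (Horn and Johnson 2013, chap. 7). If $T$ is a correlation matrix, then $A\mapsto A\circ T$ preserves $\preceq$, and $\operatorname{tr}\{(A\circ T)B\}=\operatorname{tr}\{A(B\circ T)\}$. If $A$ is positive definite, then Oppenheim's inequality states that $|A\circ T|\ge|A|$.

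*Quadratic forms.* For symmetric $H$, put $\|H\|_A=\|A^{1/2}HA^{1/2}\|_F$. If $\mathbf Z\sim N(0,A)$, then $\operatorname{var}(\mathbf Z'H\mathbf Z)=2\|H\|_A^2$. If $A\preceq\lambda B$, then $\|H\|_A\le\lambda\|H\|_B$.

*Equivalence.* On $D$, the mean-0 Gaussian measure with covariance $M_\rho$ is equivalent to that with covariance $M$ (Zhang 2004, thm. 2). It is also equivalent to that with covariance $M_\rho K_{taper}$ (Kaufman et al. 2008, thm. 1). By the Feldman–Hájek theorem (Ibragimov and Rozanov 1978, chap. III), the covariance matrices $A_0$ and $A_1$ of two such measures satisfy $C^{-1}A_0\preceq A_1\preceq CA_0$. Moreover, $E=A_0^{-1/2}A_1A_0^{-1/2}-I$ is an $n$-dimensional compression of a fixed Hilbert–Schmidt operator. Its singular values are therefore dominated by a fixed square-summable sequence, so that

$$\|E\|_F\le C,\qquad\operatorname{tr}E=o(\sqrt n). \tag{A.1}$$

*Smoothing the spectrum.* In every dimension,

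$$f(\omega-\alpha)\le C(1+\|\alpha\|)^{2\nu+d}f(\omega). \tag{A.2}$$

Fix a smooth, nonnegative, radial correlation function $\phi$ supported in the unit ball, and let $\phi_\delta=\phi(\cdot/\delta)$. Then $0\le\check\phi\le\check\phi(0)$ everywhere, and $\check\phi\ge\check\phi(0)/2$ on the unit ball. By (A.2) and dominated convergence, $(f*\check\phi_\delta)/f$ is bounded and tends to 1 at infinity.

*Gaussian limits.* Normalized sums of iid random vectors with a density and finite covariance matrix converge in total variation to their normal limit (Prokhorov's theorem; see Bally and Caramellino 2016). In a Gaussian shift model with information $\mathcal I$ and parameter $|u|\le U$, every randomized estimator has maximum quadratic risk at least $(\mathcal I+\pi^2/U^2)^{-1}$ (van Trees' inequality; see Gill and Levit 1995).

*Spherical means* (Sogge 1993, sec. 1.2). For $v\ge0$, the function $S_m(v)=\int_{S^{m-1}}e^{iv\theta_1}d\theta$ can be written as $e^{iv}a_+(v)+e^{-iv}a_-(v)$, where

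$$|a_\pm^{(j)}(v)|\le C_j(1+v)^{-(m-1)/2-j},\qquad j\ge0. \tag{A.3}$$

## APPENDIX B: PROOFS

Until the proof of Theorem 4, $\Sigma$ denotes the matrix of an arbitrary $K\in\mathcal L(1)$.

### Three Lemmas

**Lemma B.1.** (a) $\Sigma\preceq C_0\Gamma$, with $C_0$ independent of $K$ and the sites.

(b) Let $H_0$ be the covariance matrix with spectral density $\mathbf 1\{\|\omega\|\le\omega_0\}$, for a fixed $\omega_0$. Then $\operatorname{tr}(\Gamma^{-1}H_0)\le C$.

*Proof.* For a vector $a$, put $\hat a(\omega)=\sum_ja_je^{i\omega's_j}$, so that $a^*\Gamma a=\int|\hat a|^2f$.

(a) Choose finitely many smooth functions $\psi_l$ that sum to 1 on $D$ and have supports of diameter less than $\gamma$. The variance of $\sum_ja_j\psi_l(s_j)Z(s_j)$ is the same under $K$ and $M$. By Minkowski's inequality and (A.2), its square root is at most

$$\int|\check\psi_l(\alpha)|\Big\{\int|\hat a(\omega+\alpha)|^2f(\omega)\,d\omega\Big\}^{1/2}d\alpha\le C(a'\Gamma a)^{1/2}.$$

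Summing over $l$ proves (a).

(b) Let $\psi$ be smooth, compactly supported, and equal to 1 on $D$. Then $\hat a(\omega)=\int\check\psi(\alpha-\omega)\hat a(\alpha)\,d\alpha$. The Cauchy–Schwarz inequality gives $|\hat a(\omega)|^2\le Ca^*\Gamma a$ for $\|\omega\|\le\omega_0$. Equivalently, $e_\omega^*\Gamma^{-1}e_\omega\le C$, where $e_\omega=(e^{i\omega's_j})_j$. Integrate over $\|\omega\|\le\omega_0$. ∎

The next lemma is an elementary relative of the finite range decompositions of Brydges, Guadagni, and Mitter (2004).

**Lemma B.2.** For all $\delta>0$ and $0<\tau<1$, there are stationary covariances $K_-$ and $K_+$ that vanish for $\|x\|\ge\delta$ and have spectral densities $f_-\le f\le f_+$. Their matrices at any $n$ distinct sites in $D$ satisfy

$$\operatorname{tr}\{\Gamma^{-1}(\Gamma_+-\Gamma_-)\}\le\tau n+C .$$

*Proof.* Let $g=f*\check\phi_{\delta/2}$ and $\epsilon=\tau/3$. Choose $\omega_1$ such that $(1-\epsilon)g\le f\le(1+\epsilon)g$ for $\|\omega\|>\omega_1$. For $b<\delta/2$, put $w(\omega)=\check\phi(b\omega)/\check\phi(0)\in[0,1]$, and define

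$$f_-=(1-\epsilon)g(1-w),\qquad f_+=(1+\epsilon)g+2f(0)w .$$

The corresponding covariances vanish for $\|x\|\ge\delta$. As $b\to0$, $w\to1$ uniformly on $\|\omega\|\le\omega_1$, so $f_-\le f\le f_+$ everywhere for small $b$.

At infinity, $(f_+-f_-)/f\to2\epsilon<\tau$. Hence $f_+-f_-\le\tau f+C\mathbf 1\{\|\omega\|\le\omega_0\}$ for some $\omega_0$, and Lemma B.1(b) applies. ∎

**Lemma B.3.** Let $S=\mathbf Z'\Gamma^{-1}\mathbf Z$. Uniformly in $K\in\mathcal L(1)$, we have $\operatorname{tr}(\Gamma^{-1}\Sigma)=n+o(n)$ and

$$E_K\sup_{\rho_1\le\rho\le\rho_2}\big[n\{\hat c_n(\rho)-1\}-(S-E_KS)\big]^2=o(n).$$

*Proof.* Fix $\rho>0$, and let $\lambda_1,\dots,\lambda_n>0$ be the eigenvalues of $P_\rho\Gamma_\rho$. They sum to $n$ by the trace identity. Oppenheim's inequality gives $|P_\rho|\ge|\Gamma_\rho\circ T|^{-1}$, so by (A.1),

$$\sum_i(\lambda_i-1-\log\lambda_i)\le\log|\Gamma_\rho^{-1}(\Gamma_\rho\circ T)|\le\operatorname{tr}\{\Gamma_\rho^{-1}(\Gamma_\rho\circ T)\}-n=:\beta_n=o(\sqrt n).$$

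Now $(\sqrt\lambda-1)^2\le\lambda-1-\log\lambda$ and $|\lambda-1|\le2|\sqrt\lambda-1|+(\sqrt\lambda-1)^2$. Therefore

$$\|P_\rho-\Gamma_\rho^{-1}\|_{\Gamma_\rho}\le2\sqrt{\beta_n}+\beta_n=o(\sqrt n).$$

Let $E=\Gamma_\rho^{-1/2}\Gamma\Gamma_\rho^{-1/2}-I$. Then $\|\Gamma_\rho^{-1}-\Gamma^{-1}\|_\Gamma=\|E\|_F\le C$. Since $\Sigma\preceq C_0\Gamma\preceq C\Gamma_\rho$, it follows that

$$\|P_\rho-\Gamma^{-1}\|_\Sigma=o(\sqrt n). \tag{B.1}$$

Also, by (2) and (A.1),

$$\operatorname{tr}(P_\rho\Sigma)-n=\operatorname{tr}E+\operatorname{tr}\{\Gamma_\rho^{1/2}(P_\rho-\Gamma_\rho^{-1})\Gamma_\rho^{1/2}E\}=o(\sqrt n). \tag{B.2}$$

The bracket in the lemma has mean (B.2) and variance $2\|P_\rho-\Gamma^{-1}\|_\Sigma^2$, so its second moment is $o(n)$ for each $\rho$.

As in Kaufman and Shaby (2013), monotonicity handles the supremum. The density $f_\rho$ increases with $\rho$, so $P_\rho$ decreases, and the supremum is attained at $\rho_1$ or $\rho_2$. Finally, $|\operatorname{tr}\{(P_\rho-\Gamma^{-1})\Sigma\}|\le\sqrt n\,\|P_\rho-\Gamma^{-1}\|_\Sigma$, which with (B.1) and (B.2) gives the trace statement. ∎

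By scaling, Lemma B.3 shows that for the local model and each subclass in Theorem 3,

$$\limsup_n n\mathcal R_n(\hat c_n)\le2\limsup_n\ \sup_Kn^{-1}\|\Gamma^{-1}\|_\Sigma^2 , \tag{B.3}$$

where $K$ runs over the members of the class with $c=1$.

### Proof of Proposition 1

(a) The function $q$ is monotone and translation invariant, and it equals 1 on nonempty sets of diameter less than 1. It is also subadditive. To see this, split a configuration into $k_1$ points in $\Omega_1$ and $k_2$ points in $\Omega_2$, and write $R=V'V$ with $V=(V_1,V_2)$. Then

$$\|R\|_F=\|V_1V_1'+V_2V_2'\|_F\le\sqrt{k_1q(\Omega_1)}+\sqrt{k_2q(\Omega_2)}\le\sqrt{k\{q(\Omega_1)+q(\Omega_2)\}} .$$

Hence $q$ is finite. Because $D$ is compact, $D/r$ is covered by $\{|D|+o(1)\}/(rL)^d$ cubes of side $L$ as $r\to0$. Apply subadditivity and take the infimum over $L$.

(b) By averaging, some translate of the lattice has at least $p_dL^d$ points in $[0,L]^d$. Use these points, with all entries of $R$ equal to 1.

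(c) Take a configuration in $[0,L]^d$, and let $G(x)=\sum_{v\in\mathbb Z^d}g\{x+(L+1)v\}$. By Poisson summation, $G-(L+1)^{-d}$ is a positive semidefinite function. Since $R\circ R\succeq0$,

$$(L+1)^{-d}\|R\|_F^2\le\sum_{i,j}R_{ij}^2\,G(x_i-x_j)\le kg(0).$$

For the second inequality, every term other than those with $i=j$ and $v=0$ either has $R_{ij}=0$ or evaluates $g$ outside the open unit ball. Divide by $k$, take the supremum over configurations, and let $L\to\infty$.

### Proof of Theorem 1

Choose $\ell>0$ with $r+2\ell\sqrt d\le\gamma$, and partition $\mathbb R^d$ into a grid of cubes of side $\ell$. Call a site *inner* if it is at distance at least $\delta$ from the complement of its cube.

Fix $0<\tau<1$, and put $\delta=\tau\ell/(2d)$. Under a uniformly random shift of the grid, each site fails to be inner with probability at most $\tau$. For each $n$, we can therefore choose a shift that leaves at most $\tau n$ sites that are not inner.

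Take $K_+$ from Lemma B.2. Let $G$ and $G_+$ be the submatrices of $\Gamma$ and $\Gamma_+$ at the inner sites. Then $G_+$ is block diagonal, with one block for each cube.

Let $H$ be $G_+^{-1}$ padded with zeros. Since $G\preceq G_+$, we have $0\preceq H\preceq\Gamma^{-1}$. The eigenvalues of $I-\Gamma^{1/2}H\Gamma^{1/2}$ therefore lie in $[0,1]$, and

$$\|\Gamma^{-1}-H\|_\Gamma^2\le n-\operatorname{tr}(H\Gamma)\le\tau n+\operatorname{tr}\{G^{-1}(G_+-G)\}\le2\tau n+C. \tag{B.4}$$

The matrix $\tilde\Sigma=\Sigma+\Gamma_+-\Gamma$ dominates $\Sigma$, and it agrees with $\Gamma_+$ at distances below $\gamma$. Let $\tilde G$ be its submatrix at the inner sites, and put $R=G_+^{-1/2}\tilde GG_+^{-1/2}$.

Suppose that $\|s_i-s_j\|<r$. Then each point in the cube of $s_i$ is at distance less than $\gamma$ from each point in the cube of $s_j$. Because $G_+^{-1/2}$ is block diagonal, $R_{ij}$ is unchanged when $\tilde G$ is replaced by $G_+$. It thus equals 1 if $i=j$ and 0 otherwise.

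The inner points $s_i/r$ and the matrix $R$ therefore form a configuration in $D/r$, so

$$\|H\|_\Sigma^2\le\|H\|_{\tilde\Sigma}^2=\|R\|_F^2\le nq(D/r).$$

Together with (B.4) and Lemma B.1(a), this gives

$$\|\Gamma^{-1}\|_\Sigma\le\sqrt{nq(D/r)}+C_0\sqrt{2\tau n+C}.$$

Apply (B.3), and let $\tau\to0$.

### Proof of Theorem 2

Fix $r>\gamma$, $L>0$, and a configuration $(x_1,\dots,x_k;R)$ in $[0,L]^d$ with $R$ nonsingular. Such configurations approach the supremum defining $q$, because $R$ can be mixed with the identity.

Choose an integer $N$ so large that $\ell=r(L+1)/N$ satisfies $\gamma+2\ell\sqrt d\le r$. Use the cubes $Q_z=\ell(z+[0,1)^d)$, $z\in\mathbb Z^d$. Let $J$ be the smallest integer such that no cube contains more than $Jk$ sites. Only finitely many cubes meet $D$, and the sites are asymptotically uniform, so

$$n/J\text{ is bounded},\qquad\liminf_n n/J\ge k|D|/\ell^d. \tag{B.5}$$

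*Step 1: Periodic noise that is locally white.* Let $z_i$ index the cube containing $rx_i$. Take independent $N(0,R)$ vectors $\xi^{(w)}$, indexed by $w\in\mathbb Z^d/N\mathbb Z^d$. Assign to cube $z$ the $k$ variables

$$\zeta_{z,i}=\xi_i^{(z-z_i)},\qquad i=1,\dots,k.$$

We call this array a *layer*.

Suppose that $\zeta_{z,i}$ and $\zeta_{y,j}$ are correlated, with $(z,i)\ne(y,j)$. Then $R_{ij}\ne0$, and $z-y=z_i-z_j+Nv$ for some $v\in\mathbb Z^d$. In this case $\|x_i-x_j+(L+1)v\|\ge1$. For $v\ne0$ this is immediate, and for $v=0$ it holds because then $i\ne j$. Consequently $\ell\|z-y\|\ge r-\ell\sqrt d$, and all points of $Q_z$ and $Q_y$ are at least $\gamma$ apart.

Stack $J$ independent layers to obtain vectors $\zeta_z\in\mathbb R^{Jk}$. Let $O_z$ be any orthogonal matrices that are $N$-periodic in $z$. Each $O_z\zeta_z$ is standard normal. Two such vectors for distinct cubes are uncorrelated whenever the cubes contain points less than $\gamma$ apart.

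*Step 2: Fields in the local model.* Fix $0<\tau<1$. Choose $\delta$ so small that, for large $n$, at most $\tau n$ sites are not inner. Let $Y$ have the covariance $K_-$ of Lemma B.2.

Let $Y_z$ be an orthonormal basis for the span of the values of $Y$ at the inner sites of $Q_z$. Put $b_z(s)=\operatorname{cov}\{Y_z,Y(s)\}$, padded with zeros to length $Jk$. Because $K_-$ has range $\delta$, the vectors $Y_z$ are mutually independent, and $b_z$ vanishes outside $Q_z$. The function

$$B(s,t)=\sum_zb_z(s)'b_z(t)$$

is the covariance of the projection of $Y$ on its inner values. Hence $K_--B$ is a covariance that vanishes at the inner sites, and $M-B$ is a covariance.

The matrix of $K_--B$ has rank at most $\tau n$ and is dominated by $\Gamma$. By Lemma B.2, the matrix $\Xi$ of $M-B$ therefore satisfies

$$0\preceq\Xi\preceq\Gamma,\qquad\operatorname{tr}(\Gamma^{-1}\Xi)\le2\tau n+C. \tag{B.6}$$

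Fix $c_0\in I$ and $0<\eta<c_0$. For $c>\eta$, define

$$Z(s)=\sqrt{c-\eta}\,\sum_zb_z(s)'O_z\zeta_z+V_c(s),$$

where $V_c$ is an independent Gaussian field with covariance $\eta M+(c-\eta)(M-B)$. By Step 1, the first term has covariance $(c-\eta)B(s,t)$ whenever $\|s-t\|<\gamma$. The covariance of $Z$ thus belongs to $\mathcal L(c)$ for every choice of the $O_z$.

*Step 3: The information about $c$.* Draw the $N^d$ distinct matrices $O_z$ independently from Haar measure. The resulting average risk is a lower bound for $\mathcal R_n$. Under this mixture, the data are a fixed function of three independent objects:

- the vector $X=(c-\eta)(\|\zeta_z\|^2)_z\in\mathbb R^{N^d}$;
- the directions of the vectors $O_z\zeta_z$, which are independent and uniform;
- the values of $V_c$ at the sites.

We allow the estimator to use all three. Put $c=c_u=c_0+(c_0-\eta)u/\sqrt J$, where $|u|\le U$.

For a single layer, the vector of squared norms has a density and has mean $k\mathbf 1$. Its covariance matrix $\Psi$ is invariant under translations of $\mathbb Z^d/N\mathbb Z^d$, so $\mathbf 1$ is an eigenvector. The sum of the squared norms is $\sum_w\|\xi^{(w)}\|^2$, which has variance $2N^d\|R\|_F^2$. It follows that $\Psi\mathbf 1=2\|R\|_F^2\mathbf 1$.

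If $W_J$ is the centered sum over the $J$ layers divided by $\sqrt J$, then

$$J^{-1/2}\{X/(c_0-\eta)-Jk\mathbf 1\}=uk\mathbf 1+(1+u/\sqrt J)\,W_J .$$

This converges in total variation to $N(uk\mathbf 1,\Psi)$, uniformly in $|u|\le U$. The limiting shift model has information

$$\mathcal I=k^2\mathbf 1'\Psi^{-1}\mathbf 1=\frac{k^2N^d}{2\|R\|_F^2}.$$

Next consider $V_c$. Its covariance matrix $\Lambda_c$ satisfies $\Lambda_{c_0}\succeq\eta\Gamma$ and $\Lambda_{c_u}-\Lambda_{c_0}=(c_u-c_0)\Xi$. By (B.6), the eigenvalues $e_j$ of $\Lambda_{c_0}^{-1}\Lambda_{c_u}-I$ tend to 0 uniformly, and

$$\sum_je_j^2\le\frac{c_0^2U^2}{\eta^2}\,\frac{2\tau n+C}{J}.$$

For large $n$, the Kullback–Leibler divergence $\frac12\sum_j\{e_j-\log(1+e_j)\}$ is at most this sum. By Pinsker's inequality and (B.5), the laws of $V_{c_u}$ and $V_{c_0}$ at the sites are within $C_1\sqrt\tau+o(1)$ in total variation, where $C_1$ does not depend on $\tau$.

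Given any $\tilde c$, truncate $\sqrt J(\tilde c-c_0)/(c_0-\eta)$ to $[-U,U]$. This estimates $u$ with squared error at most $4U^2$. Up to the total variation errors above, it is a randomized estimator in the Gaussian shift model. Van Trees' inequality gives

$$\liminf_nJ\inf_{\tilde c}\mathcal R_n(\tilde c)\ge\Big(\frac{c_0-\eta}{c_0}\Big)^2\Big\{\frac1{\mathcal I+\pi^2/U^2}-4U^2C_1\sqrt\tau\Big\}.$$

Let $\tau\to0$, then $U\to\infty$, and then $\eta\to0$. The right side tends to $1/\mathcal I$. By (B.5),

$$\liminf_nn\inf_{\tilde c}\mathcal R_n(\tilde c)\ge\frac{k|D|}{\ell^d\,\mathcal I}=\frac{2|D|}{r^d(L+1)^d}\,\frac{\|R\|_F^2}{k}.$$

The supremum of $\|R\|_F^2/k$ is at least $\kappa_dL^d$. Let $L\to\infty$ and $r\downarrow\gamma$.

### Proof of Theorem 3

(a) Fix $r>\gamma$, and take a lattice with minimal distance $r$ and $p_d/r^d$ points per unit volume. Round a basis to $h_n\mathbb Z^d$. The resulting sublattice $\mathcal A_n$ has minimal distance tending to $r$, and its index in the grid is $J\sim nr^d/(p_d|D|)$.

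Take $K_-$ from Lemma B.2, with $\delta<r-\gamma$. By Poisson summation, $\sum_{\lambda\in\mathcal A_n}K_-(x+\lambda)$ is the covariance of a stationary periodic field $Y$. For large $n$, it equals $K_-(x)$ whenever $\|x\|<\gamma$.

Put $Z=\sqrt{c-\eta}\,Y+V_c$, where $V_c$ is independent of $Y$ with covariance $\eta M+(c-\eta)(M-K_-)$. This field is stationary, and its covariance lies in $\mathcal L(c)$. The matrix $\Xi=\Gamma-\Gamma_-$ satisfies (B.6).

On the grid, $Y$ takes at most $J$ distinct values, so it is a linear image of a standard normal vector in $\mathbb R^J$. Step 3 of the preceding proof applies with $k=N=1$ and $\mathcal I=1/2$. It gives $\liminf_nJ\inf_{\tilde c}\mathcal R_n(\tilde c)\ge2$. Let $r\downarrow\gamma$.

For (b) and (c), we use the following observation. Suppose that, uniformly over the class with $c=1$,

$$\Sigma\preceq\lambda\Gamma+CH_0 \tag{B.7}$$

for some $\omega_0$, with $H_0$ as in Lemma B.1(b). Then Lemmas B.1 and B.3 give

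$$\|\Gamma^{-1}\|_\Sigma^2\le\lambda\operatorname{tr}(\Gamma^{-1}\Sigma)+CC_0\operatorname{tr}(\Gamma^{-1}H_0)=\lambda n+o(n).$$

By (B.3), $\limsup_nn\mathcal R_n(\hat c_n)\le2\lambda$.

(b) In this part, constants that may depend on $\gamma$ are written $C_\gamma$. Let $F$ be the spectral measure of $K$, and let $\mathbb B(\omega,a)$ be the open ball with center $\omega$ and radius $a$. Since $K\phi_\gamma=M\phi_\gamma$, we have $F*\check\phi_\gamma=f*\check\phi_\gamma$. The lower bound on $\check\phi$ then gives

$$F\{\mathbb B(\omega,1/\gamma)\}\le C\gamma^{-d}(f*\check\phi_\gamma)(\omega)\le C_\gamma f(\omega). \tag{B.8}$$

For $\|\omega\|\ge1/\gamma$, this ball contains at least $\gamma^{1-d}/C$ disjoint rotated copies of $\mathbb B(\omega,1)$. By isotropy, they have equal measure. Also, $f*\check\phi_\gamma\le2f$ outside a bounded set. Therefore, for some $\omega_1$ depending on $\gamma$,

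$$F\{\mathbb B(\omega,1)\}\le C\gamma^{-1}f(\omega)+C_\gamma\mathbf 1\{\|\omega\|\le\omega_1\}.$$

Let $\psi$ be smooth, radial, compactly supported, and equal to 1 for $\|x\|\le\operatorname{diam}D$. Then $\Sigma$ is the matrix of $K\psi$, whose spectral density $g=F*\check\psi$ may be signed. For every $j$,

$$|g(\omega)|\le C_j\int(1+\|\omega-\alpha\|)^{-j}\,F\{\mathbb B(\alpha,1)\}\,d\alpha. \tag{B.9}$$

Taking $j$ large and using (A.2) gives $|g|\le C\gamma^{-1}f+C_\gamma\mathbf 1\{\|\omega\|\le\omega_0\}$ for some $\omega_0$. This proves (B.7) with $\lambda=C/\gamma$.

(c) Regard $K$, $M$, and $\psi$ as radial functions on $\mathbb R^{d+1}$, and put $h=(K-M)\psi$. The bounds (B.8) and (B.9) hold in that dimension, with $\gamma$ replaced by $\min\{\gamma,1\}$. They show that $h$ has a radial spectral density $g_{d+1}$ with

$$|g_{d+1}(u)|\le C(1+u)^{-2\nu-d-1}.$$

The profile of $h$ is supported in a fixed compact subset of $(0,\infty)$. Choose $\chi\in C_c^\infty(0,\infty)$ equal to 1 on this set. The spectral density of $h$ in $\mathbb R^d$, at radius $w$, is

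$$g_d(w)=(2\pi)^{-d}\int_0^\infty g_{d+1}(u)\,u^d\Big\{\int\chi(x)S_{d+1}(ux)S_d(wx)\,x^{d-1}dx\Big\}du .$$

By (A.3) and repeated integration by parts, the expression in braces is bounded in absolute value by

$$C_j(1+u)^{-d/2}(1+w)^{-(d-1)/2}(1+|u-w|)^{-j}$$

for every $j$. It follows that $|g_d(w)|\le C(1+w)^{-2\nu-d-1/2}$. This is of smaller order than $f$, uniformly in $K$. Since $\Sigma-\Gamma$ is the matrix of $h$, (B.7) holds for every $\lambda>1$.

### Proof of Theorem 4

(a) Let $a=(1,-\lambda_1,\dots,-\lambda_n)'$, and let $t$ be column 0 of $T$. Since $T_{00}=1$, taking a Schur complement shows that $T\succeq tt'$. Also, $\Sigma\circ T=\Gamma\circ T$ for every $\Sigma\in\mathcal C$. Thus

$$v(T)=a'(\Sigma\circ T)a\ge a'(\Sigma\circ tt')a=(a\circ t)'\Sigma(a\circ t)=E_\Sigma(\hat Z_T-Z_0)^2 .$$

(b) The function $v$ is continuous on the compact set $\mathcal T$, so it has a minimum $v_*$. By (a), the minimax risk is at most $v_*$.

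Let $e$ be the coordinate vector for site 0, and put $A=\Gamma-v_*ee'$. Because $v(T)$ is the minimum of $a'(\Gamma\circ T)a$ subject to $a_0=1$,

$$A\circ T=\Gamma\circ T-v_*ee'\succeq0\quad\text{for every }T\in\mathcal T .$$

Every positive semidefinite matrix $Y$ that vanishes on far pairs has the form $aa'\circ T$, with $a_i=\sqrt{Y_{ii}}$ and $T\in\mathcal T$. Hence $\operatorname{tr}(AY)=a'(A\circ T)a\ge0$ for all such $Y$.

These matrices $Y$ form the dual of the cone $\mathcal P+\mathcal N$. Here $\mathcal P$ is the positive semidefinite cone, and $\mathcal N$ is the space of symmetric matrices supported on far pairs. This cone is closed, because $\mathcal P\cap\mathcal N=\{0\}$. Therefore $A\in\mathcal P+\mathcal N$, so $A$ agrees on near pairs with some $A_1\succeq0$.

The matrix $A_1+v_*ee'$ belongs to $\mathcal C$. Under it, $Z_0$ is the sum of two independent terms, one of which has variance $v_*$ and is independent of all the observations. No predictor can then have mean squared error below $v_*$.

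## REFERENCES

Anderes, E. (2010), "On the Consistent Separation of Scale and Variance for Gaussian Random Fields," *The Annals of Statistics*, 38, 870–893.

Bally, V., and Caramellino, L. (2016), "Asymptotic Development for the CLT in Total Variation Distance," *Bernoulli*, 22, 2442–2485.

Brydges, D. C., Guadagni, G., and Mitter, P. K. (2004), "Finite Range Decomposition of Gaussian Processes," *Journal of Statistical Physics*, 115, 415–449.

Cohn, H., and Elkies, N. (2003), "New Upper Bounds on Sphere Packings I," *Annals of Mathematics*, 157, 689–714.

Cohn, H., and Salmon, A. (2021), "Sphere Packing Bounds via Rescaling," arXiv:2108.10936.

Coutinho, G., Spier, T. J., and Zhang, S. (2024), "Conic Programming to Understand Sums of Squares of Eigenvalues of Graphs," arXiv:2411.08184.

Du, J., Zhang, H., and Mandrekar, V. S. (2009), "Fixed-Domain Asymptotic Properties of Tapered Maximum Likelihood Estimators," *The Annals of Statistics*, 37, 3330–3361.

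Furrer, R., Genton, M. G., and Nychka, D. (2006), "Covariance Tapering for Interpolation of Large Spatial Datasets," *Journal of Computational and Graphical Statistics*, 15, 502–523.

Gill, R. D., and Levit, B. Y. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

Gneiting, T., Ševčíková, H., Percival, D. B., Schlather, M., and Jiang, Y. (2006), "Fast and Exact Simulation of Large Gaussian Lattice Systems in $\mathbb R^2$: Exploring the Limits," *Journal of Computational and Graphical Statistics*, 15, 483–501.

Horn, R. A., and Johnson, C. R. (2013), *Matrix Analysis* (2nd ed.), Cambridge, U.K.: Cambridge University Press.

Ibragimov, I. A., and Rozanov, Y. A. (1978), *Gaussian Random Processes*, New York: Springer.

Istas, J., and Lang, G. (1997), "Quadratic Variations and Estimation of the Local Hölder Index of a Gaussian Process," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 33, 407–436.

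Julier, S. J., and Uhlmann, J. K. (1997), "A Non-Divergent Estimation Algorithm in the Presence of Unknown Correlations," in *Proceedings of the American Control Conference*, pp. 2369–2373.

Kaufman, C. G., Schervish, M. J., and Nychka, D. W. (2008), "Covariance Tapering for Likelihood-Based Estimation in Large Spatial Data Sets," *Journal of the American Statistical Association*, 103, 1545–1555.

Kaufman, C. G., and Shaby, B. A. (2013), "The Role of the Range Parameter for Estimation and Prediction in Geostatistics," *Biometrika*, 100, 473–484.

Krein, M. G. (1940), "Sur le Problème du Prolongement des Fonctions Hermitiennes Positives et Continues," *Doklady Akademii Nauk SSSR*, 26, 17–22.

OpenAI (2026), "A Sharp Fourier Certificate for Planar Circle Packing," preprint, github.com/openai/math.

Paulsen, V. I., Power, S. C., and Smith, R. R. (1989), "Schur Products and Matrix Completions," *Journal of Functional Analysis*, 85, 151–178.

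Schoenberg, I. J. (1938), "Metric Spaces and Completely Monotone Functions," *Annals of Mathematics*, 39, 811–841.

Shaby, B., and Ruppert, D. (2012), "Tapered Covariance: Bayesian Estimation and Asymptotics," *Journal of Computational and Graphical Statistics*, 21, 433–452.

Simas, A. B., and Wallin, J. (2026), "Local Asymptotic Normality for Spectral-Tail Likelihoods Under Fixed-Domain Sampling," arXiv:2610.09105.

Sogge, C. D. (1993), *Fourier Integrals in Classical Analysis*, Cambridge, U.K.: Cambridge University Press.

Stein, M. L. (1999), *Interpolation of Spatial Data: Some Theory for Kriging*, New York: Springer.

——— (2013), "Statistical Properties of Covariance Tapers," *Journal of Computational and Graphical Statistics*, 22, 866–885.

Wang, D., and Loh, W.-L. (2011), "On Fixed-Domain Asymptotics and Covariance Tapering in Gaussian Random Field Models," *Electronic Journal of Statistics*, 5, 238–269.

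Zhang, H. (2004), "Inconsistent Estimation and Asymptotically Equal Interpolations in Model-Based Geostatistics," *Journal of the American Statistical Association*, 99, 250–261.
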